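\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\psne}{\textsc{Exists-PSNE}\xspace}
\newcommand{\clique}{\textsc{Clique}\xspace}
\newcommand{\tsat}{$(3,\mathrm{B}2)$-\textsc{SAT}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\WO}{\ensuremath{\mathsf{W[1]}}}

\title{A Short Proof of \WO-Hardness for Binary Networked\\ Public Goods Games Parameterized by Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Binary Networked Public Goods (BNPG) game, each vertex of a graph chooses whether to pay for a good that also benefits its neighbors. Maiti and Dey proved that deciding whether such a game has a pure strategy Nash equilibrium is \WO-hard parameterized by treedepth, when the utility functions are part of the input. Their proof combines the hardness of \textsc{General Factor} with a gadget that is verified in fifteen subcases. We give a direct reduction from \clique that needs neither. It also proves more: when players may have different utilities and may be indifferent between their actions, the problem is \WO-hard parameterized by the vertex cover number, even on bipartite graphs. Attaching leaves extends the hardness for treedepth to games in which all players share one utility function, given in the input, and nobody is ever indifferent.
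\end{abstract}

\section{Introduction}

A person who is vaccinated bears the cost alone, while the people around her share the protection. Networked public goods games describe such situations by placing the players on a graph and letting each of them benefit from the effort of her neighbors~\cite{BK}. In the \emph{binary} version (BNPG), a player either participates (plays $1$) or does not (plays $0$), and her preferred action depends on how many of her neighbors participate.

These games need not have a pure strategy Nash equilibrium (PSNE). The problem \psne of deciding whether one exists is \NP-complete in general and polynomial-time solvable on trees~\cite{YZBV}. One might therefore expect fixed-parameter tractability on graphs that resemble trees. Maiti and Dey~\cite{MD} showed that this is unlikely: \psne is \WO-hard parameterized by treedepth. The purpose of this paper is to give a short proof of their theorem that assumes only the \WO-hardness of \clique.

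\subsection{Related Work}

The closest work is that of Maiti and Dey~\cite{MD}. They reduce from \textsc{General Factor}, for whose \WO-hardness they rely on Samer and Szeider~\cite{SS}. They then force a set of players to participate by means of a global gadget, whose analysis has three cases and fifteen subcases. The same paper proves \NP-completeness on $3$-regular graphs, extends its hardness results to identical players, and gives several algorithms. The algorithmic study of BNPG games began with Yu et al.~\cite{YZBV} and was continued by Yang and Wang~\cite{YW}. Gilboa and Nisan~\cite{GN}, Gilboa~\cite{Gil}, and Klimm and Stahlberg~\cite{KS} studied \NP-hardness when all players share a fixed best response function.

Lampis and Lu~\cite[Theorem~8]{LL} recently proved \WO-hardness by vertex cover number for general two-strategy graphical games. Like our reduction, theirs has one group of players for each vertex of the clique and one test for each pair of groups. They encode vertices in binary and enforce each test with a matching pennies gadget. Their payoffs depend on \emph{which} neighbors play $1$, so their games are not BNPG games.

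Our ingredients have the following sources. Gutin et al.~\cite{GKSSY} encode a vertex by a count, and test an edge by a sum of two counts, in a hardness proof for \textsc{General Factor}. Labeling the vertices by a Sidon set is a known device in reductions from \clique (see, for example,~\cite{GOR}), and our labels are a crude form of the construction of Erd\H{o}s and Tur\'an~\cite{ET}. Lemma~\ref{lem:inspector} isolates, with the two actions exchanged, a step in the proof of Maiti and Dey for $3$-regular graphs. Gadget players who play $0$ in every equilibrium also appear in~\cite{GN,Gil,KS}. What we add is the observation that this step lets a single player enforce an arbitrary condition on a positive count, so that no further gadget is needed.

\subsection{Parameters}

\begin{itemize}
\item \emph{Treedepth:} An elimination forest of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a root-to-leaf path, and the treedepth is the least possible depth. Treedepth bounds pathwidth and treewidth from above. Attaching new leaves to the vertices of a graph raises it by at most $1$, since each leaf can become a child of its neighbor.
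\item \emph{Vertex cover number:} This is the least size of a vertex set that meets every edge. A graph with a vertex cover of size $q$ has treedepth at most $q+1$: arrange the cover in a path and make all other vertices children of its last vertex.
\item \emph{Maximum degree:} We include this parameter because the same argument handles it.
\end{itemize}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A BNPG game consists of a simple undirected graph, whose vertices are the players, together with a cost $c_w>0$ and a non-decreasing function $g_w:\mathbb N\cup\{0\}\to\mathbb R^+$ for each player $w$. The input lists $c_w$ and $g_w(0),\dots,g_w(d(w)+1)$, where $d(w)$ is the degree of $w$. In a strategy profile, each player $w$ picks $x_w\in\{0,1\}$. If $n_w$ of her neighbors play $1$, we say that $w$ \emph{sees} $n_w$, and her utility is
\[
g_w(x_w+n_w)-c_wx_w .
\]
Her set $\beta_w(t)$ of best responses on seeing $t$ is thus $\{0\}$, $\{0,1\}$ or $\{1\}$, according as $g_w(t+1)-g_w(t)$ is less than, equal to or greater than $c_w$. A profile is a PSNE if $x_w\in\beta_w(n_w)$ for all $w$.

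A game is \emph{strict} if $|\beta_w(t)|=1$ for all $w$ and $0\le t\le d(w)$. It is \emph{fully homogeneous} if all players have the same pair $(g_w,c_w)$, and \emph{sub-additive} if $g_w(s+t)\le g_w(s)+g_w(t)$ for all $w,s,t$. As in~\cite{MD}, we may specify a game by its best responses.

\begin{lemma}\label{lem:util}
Given a graph on $N$ vertices and nonempty sets $\beta_w(t)\subseteq\{0,1\}$ for all vertices $w$ and $0\le t<N$, one can compute in polynomial time a sub-additive BNPG game with these best responses, in which players with the same $\beta_w$ have the same pair $(g_w,c_w)$.
\end{lemma}

\begin{proof}
Put $c_w=1$ and $g_w(0)=2N$. For $t<N$, let $g_w(t+1)-g_w(t)$ be $0$, $1$ or $2$ according as $\beta_w(t)$ is $\{0\}$, $\{0,1\}$ or $\{1\}$. Keep $g_w$ constant from $N$ on. All its values lie in $[2N,4N]$, so it is sub-additive.
\end{proof}

\paragraph{Parameterized Complexity.}
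A parameterized reduction maps an instance $(x,k)$, in time $f(k)|x|^{O(1)}$, to an equivalent instance with parameter at most $f(k)$, for some computable $f$. Such reductions transfer \WO-hardness. Our main theorem uses one external result: \clique, which asks whether a graph has $k$ pairwise adjacent vertices, is \WO-hard parameterized by $k$~\cite{DF}. For the results on maximum degree we use the \NP-completeness of \tsat~\cite{BKS}. This is satisfiability for formulas in which each clause has three distinct literals and each literal, positive or negative, occurs in exactly two clauses.

\section{Technical Contributions}

Our main contribution is the proof of Theorem~\ref{thm:main}, which gives the treedepth theorem of~\cite{MD} and strengthens it to the vertex cover number. Apart from Lemma~\ref{lem:util}, it uses only the two-sentence argument of Lemma~\ref{lem:inspector}. Maiti and Dey showed that \psne is fixed-parameter tractable by vertex cover number for strict games. By Theorem~\ref{thm:main}, strictness cannot be dropped from that result unless $\mathsf{FPT}=\WO$.

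The main theorem does not depend on our other results. Theorem~\ref{thm:deg}, on $3$-regular graphs, is due to Maiti and Dey, and the reduction is theirs with the actions exchanged; we give it first to illustrate Lemma~\ref{lem:inspector}. Theorem~\ref{thm:homo} applies their method of attaching leaves to obtain hardness for games that are both strict and fully homogeneous. It lowers their degree bound for fully homogeneous games from $9$ to $5$; the construction of Gilboa~\cite{Gil} has maximum degree $6$.

\section{Results}

Call a player $w$ a \emph{free rider} if $\beta_w(t)=\{0\}$ for all $t\ge1$. A free rider with $\beta_w(0)=\{1\}$ is a \emph{best-shot} player. Call a player $p$ an \emph{inspector} if $\beta_p(0)=\{0\}$ and all her neighbors are free riders. The sets $\beta_p(t)$ for $t\ge1$ are unrestricted.

\begin{lemma}\label{lem:inspector}
Every inspector plays $0$ in every PSNE.
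\end{lemma}

\begin{proof}
If an inspector plays $1$ in a PSNE, then her neighbors, being free riders, all play $0$. She therefore sees $0$, and her only best response is $0$, a contradiction.
\end{proof}

\subsection{Hardness Results}

\begin{theorem}[\cite{MD}]\label{thm:deg}
\psne is \NP-complete for strict sub-additive games on $3$-regular graphs with two different utility functions.
\end{theorem}

\begin{proof}
A profile can be checked in polynomial time, so the problem is in \NP. Given a \tsat formula, create a player for each literal and each clause. Join each literal to its negation and to the two clauses containing it. This graph is $3$-regular. The literals are best-shot players. A clause has best response set $\{0\}$ on seeing at most $2$, and $\{1\}$ otherwise. Lemma~\ref{lem:util} gives a game of the required kind.

The clauses are inspectors, so by Lemma~\ref{lem:inspector} we need only consider profiles in which they all play $0$. In such a profile, the literals are all best responding if and only if each literal plays the opposite of its negation. This says that the profile is a truth assignment, with action $0$ read as true. A clause is best responding if and only if one of its three literals plays $0$. Hence a PSNE exists if and only if the formula is satisfiable.
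\end{proof}

We now come to the main theorem.

\begin{theorem}[Main theorem]\label{thm:main}
\psne for BNPG games is \WO-hard parameterized by the vertex cover number, even on bipartite graphs. In particular, it is \WO-hard parameterized by treedepth.
\end{theorem}

\begin{proof}
Let $(H,k)$ be an instance of \clique, with $V(H)=[n]$ and $2\le k\le n$. The plan is to name each vertex of the clique by the number of participants in a block of free riders, and to let inspectors test these numbers and their pairwise sums.

Label each $v\in[n]$ by $a(v)=3nv^2+v$. Then
\begin{equation}\label{eq:sidon}
a(u)+a(v)=a(u')+a(v')\quad\Longrightarrow\quad\{u,v\}=\{u',v'\}.
\end{equation}
Indeed, dividing $a(u)+a(v)$ by $3n$ gives quotient $u^2+v^2$ and remainder $u+v$. These determine $(u-v)^2=2(u^2+v^2)-(u+v)^2$, and hence $\{u,v\}$.

Take $k$ disjoint blocks $B_1,\dots,B_k$, each consisting of $a(n)$ free riders. One player of each block, its \emph{leader}, has $\beta(0)=\{1\}$; the others have $\beta(0)=\{0,1\}$. For every $I\subseteq[k]$ with $|I|\in\{1,2\}$, add an inspector $p_I$ adjacent to all of $\bigcup_{i\in I}B_i$. There are no other edges. Set
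\[
K_I=\begin{cases}
\{a(v):v\in[n]\}&\text{if }|I|=1,\\
\{a(u)+a(v):\{u,v\}\in E(H)\}&\text{if }|I|=2,
\end{cases}
\qquad
\beta_{p_I}(t)=\begin{cases}
\{0\}&\text{if }t\in K_I\cup\{0\},\\
\{1\}&\text{otherwise.}
\end{cases}
\]
The game has $O(kn^3)$ players and, by Lemma~\ref{lem:util}, is computable in polynomial time. Its graph is bipartite, and the $q=k+\binom k2$ inspectors form a vertex cover. Its treedepth is therefore at most $q+1$. We show that it has a PSNE if and only if $H$ has a clique of size $k$.

\emph{If.} Let $\{v_1,\dots,v_k\}$ be a clique. In each block $B_i$, let exactly $a(v_i)$ players, including the leader, play $1$. Let everybody else play $0$. Each block player sees $0$, so she is best responding. Each inspector $p_I$ sees an element of $K_I$, so she is best responding too.

\emph{Only if.} Consider a PSNE, and let $s_i$ be the number of players in $B_i$ who play $1$. By Lemma~\ref{lem:inspector}, all inspectors play $0$. So every leader sees $0$ and plays $1$. Each $p_I$ thus plays $0$ while seeing the positive number $\sum_{i\in I}s_i$, which must therefore lie in $K_I$. Taking $I=\{i\}$ gives $s_i=a(v_i)$ for some $v_i\in[n]$. Taking $I=\{i,j\}$ with $i\ne j$ and applying~\eqref{eq:sidon} gives $\{v_i,v_j\}\in E(H)$. Hence $v_1,\dots,v_k$ are distinct and form a clique.
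\end{proof}

\begin{corollary}
\psne for BNPG games is \WO-hard with respect to each of the parameters pathwidth and treewidth.
\end{corollary}

\subsection{Strict and Fully Homogeneous Games}

Both constructions extend to identical players by attaching leaves.

\begin{theorem}\label{thm:homo}
For games that are strict and fully homogeneous, \psne is
\begin{enumerate}
\item \WO-hard parameterized by treedepth, when the common utility function is part of the input;
\item \NP-complete on graphs of maximum degree $5$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove the padding step of~\cite{MD} in the form we need. Given a game, suppose that a best response function $\beta$ and integers $\ell_w\ge0$ satisfy
\begin{equation}\label{eq:pad}
\beta(0)=\beta(1)=\{1\},\qquad
\beta(\ell_w+t)=\beta_w(t)\quad\text{for all $w$ and }0\le t\le d(w).
\end{equation}
Attach $\ell_w$ new leaves to each player $w$, and give all players the function $\beta$. A new leaf sees $0$ or $1$, so she is best responding exactly when she plays $1$. When all new leaves play $1$, each old player has the same best responses as before, by~\eqref{eq:pad}. So the new game has a PSNE if and only if the old one does. Lemma~\ref{lem:util} makes it fully homogeneous, and it is strict if every $\beta(t)$ is a singleton.

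\begin{enumerate}
\item We first make the game of Theorem~\ref{thm:main} strict. Attach one leaf, her \emph{mate}, to each block player other than the leaders, and make all block players and mates best-shot players. The ``only if'' argument is unchanged, because each $p_I$ is still an inspector with the same neighbors and the leaders are still adjacent only to inspectors. In the ``if'' argument, let each mate play the opposite of her neighbor. In each such pair, the one who plays $1$ sees $0$ and the one who plays $0$ sees $1$, so both are best responding.

Let $w_1,\dots,w_N$ be the players of this strict game; note that $N\ge2$. Put $\ell_{w_i}=iN$ and $\beta(iN+t)=\beta_{w_i}(t)$ for $i\in[N]$ and $0\le t<N$, and let $\beta$ equal $\{1\}$ elsewhere. Then~\eqref{eq:pad} holds. The padded game has polynomial size. We attached leaves twice, so its treedepth is at most $k+\binom k2+3$.

\item In the game of Theorem~\ref{thm:deg}, the unique best responses to $t=0,1,2,3$ are $1,0,0,0$ for a literal and $0,0,0,1$ for a clause. Let $\beta$ prescribe $1,1,0,0,0,1$ for $t=0,\dots,5$, and $0$ afterwards. Then~\eqref{eq:pad} holds with $\ell_w=1$ for literals and $\ell_w=2$ for clauses. The padded graph has maximum degree $5$.\qedhere
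\end{enumerate}
\end{proof}

\section{Conclusion and Future Work}

An inspector never participates in an equilibrium, so her best response function acts as a test on the number of her participating neighbors. Together with Sidon labels, this reduces \clique directly to \psne on graphs with a small vertex cover, and hence with small treedepth.

The reduction uses quadratically many inspectors. It therefore does not establish that the exponent in the $N^{O(\mathrm{tw})}$-time algorithm of~\cite{MD}, for $N$ players and treewidth $\mathrm{tw}$, is optimal. It would be interesting to find an equally short reduction with parameter $O(k)$.

\begin{thebibliography}{99}
\small

\bibitem{BKS} P. Berman, M. Karpinski, and A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC Report TR03-049, 2003.

\bibitem{BK} Y. Bramoull\'e and R. Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135:478--494, 2007.

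\bibitem{DF} R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society}, 16:212--215, 1941.

\bibitem{GOR} R. Ganian, S. Ordyniak, and M. S. Ramanujan. On structural parameterizations of the edge disjoint paths problem. arXiv:1711.02076, 2017.

\bibitem{Gil} M. Gilboa. A characterization of complexity in public goods games. In \emph{ICALP 2024}, pages 73:1--73:19. arXiv:2301.11580.

\bibitem{GN} M. Gilboa and N. Nisan. Complexity of public goods games on graphs. In \emph{SAGT 2022}, pages 151--168. arXiv:2207.04238.

\bibitem{GKSSY} G. Gutin, E. J. Kim, A. Soleimanfallah, S. Szeider, and A. Yeo. Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. arXiv:1106.3527, 2011. Preliminary version in \emph{IPEC 2010}.

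\bibitem{KS} M. Klimm and M. J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849, 2023.

\bibitem{LL} M. Lampis and Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. In \emph{ESA 2026}. arXiv:2607.07627.

\bibitem{MD} A. Maiti and P. Dey. On parameterized complexity of binary networked public goods game. In \emph{AAMAS 2022}. arXiv:2012.01880.

\bibitem{SS} M. Samer and S. Szeider. Tractable cases of the extended global cardinality constraint. \emph{Constraints}, 16(1):1--24, 2011.

\bibitem{YW} Y. Yang and J. Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916, 2020.

\bibitem{YZBV} S. Yu, K. Zhou, P. J. Brantingham, and Y. Vorobeychik. Computing equilibria in binary networked public goods games. In \emph{AAAI 2020}. arXiv:1911.05788.

\end{thebibliography}

\end{document}
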